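# Short proofs for variable selection by multiple testing in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Cheng, Zhang and Zheng gave two limit theorems for variable selection in a linear model with fixed dimension, fixed coefficients, i.i.d. errors of finite variance and a positive definite limiting Gram matrix. If that matrix is diagonal, Benjamini-Hochberg selection with two-sided $p$-values has limiting false discovery rate $m_0\alpha/p$, where $m_0$ of the $p$ coefficients vanish. If $\lambda_n/\sqrt n\to0$ and $\lambda_n\to\infty$, an adaptive LASSO-type estimator is asymptotically normal on the active set and selects that set consistently. We give simpler proofs of both theorems. The first comes from an induction in which the $p$-values above $\alpha$ are discarded and the others are rescaled. The second comes from evaluating the penalized criterion at two points. Both proofs apply to generalized linear models whose maximum likelihood estimator has its usual nonsingular normal limit.

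**Keywords** variable selection, multiple testing, false discovery rate, adaptive LASSO, elementary proof

**MSC(2010)** 62J07, 62J15, 62F12

## 1 Introduction

Consider the regression model

$$Y=X_1\beta_1+\cdots+X_p\beta_p+\varepsilon, \tag{1.1}$$

in which an unknown number $m_0$ of the coefficients are zero. One way to find the others is to test each coefficient, as in Bauer et al. [1]. Another is to minimize a penalized criterion, as in the adaptive LASSO of Zou [18]. Zhang et al. [16] linked the two approaches for fixed $p$. Their Theorem 2.1 gives the limiting false discovery rate (FDR) of the Benjamini-Hochberg (BH) procedure for asymptotically orthogonal designs. Their Theorem 2.2 gives the limit law of a penalized estimator that thresholds the same test statistics. We reprove both, keeping their numbering.

The substance of the first theorem is the exact formula for the FDR under independence, for which [16] refers to Benjamini and Hochberg [3]. The latter proved an upper bound by an induction that integrates over the largest null $p$-value; for equality see [4, 8]. The shortest proofs we know use either optional stopping for a reverse martingale [13] or a leave-one-out identity, in which a null $p$-value is replaced by zero. Concise accounts are given by Benditkis et al. [2] and Wang [15]. Our proof needs neither device and evaluates no integral. It rests on one observation: after the $p$-values above $\alpha$ are removed, what remains is a smaller BH problem.

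The ingredients of this argument have precedents. Madar and Batista [10] computed the BH rejections by repeated removal of large $p$-values. Ellis et al. [6] and Zhao et al. [17] discarded and rescaled $p$-values in order to gain power. The induction follows the pattern of Takács's proof of the ballot theorem [14], and it can be viewed as a discrete relative of the martingale argument. We have not seen it used to prove the FDR formula.

For the second theorem, [16] follows [9, 18] in passing to a limiting criterion and then to its minimizer. A shorter known route is to solve the minimization explicitly. This gives the adaptive soft-thresholding estimator, which Pötscher and Schneider [11, 12] analyzed in depth under Gaussian errors; theirs is the closest earlier work. We omit the solution step as well, and only compare the minimizer with the least squares estimate and with zero. No limiting criterion, optimality condition or distinction between signs is needed. Comparisons of this kind are standard for penalized estimators [5, 7]. The saving is large relative to [16] and modest relative to the explicit solution.

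Section 2 treats linear models, Section 3 treats generalized linear models, and Section 4 concludes. We assume only textbook probability and linear algebra, apart from the limit law of the maximum likelihood estimator in Section 3, which is also a premise of [16].

## 2 Variable selection in linear models

### 2.1 Setting

Let $y_i=\boldsymbol x_i^{\mathrm T}\boldsymbol\beta+\varepsilon_i$ for $i=1,\dots,n$, or $\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon$. Throughout Section 2 we assume the following.

- The dimension $p$ and the vector $\boldsymbol\beta$ do not depend on $n$.
- The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. They are independent of the sequence of rows $\boldsymbol x_1,\boldsymbol x_2,\dots$, which may be fixed or random.
- $\boldsymbol C_n=n^{-1}\boldsymbol X^{\mathrm T}\boldsymbol X\xrightarrow{p}\boldsymbol C$, where $\boldsymbol C$ is positive definite.

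Write $\mathcal A=\{j:\beta_j\ne0\}$ and $\mathcal N=\{j:\beta_j=0\}$, so that $m_0=|\mathcal N|$. Let $\tilde{\boldsymbol\beta}$ be the least squares estimator and $\hat\sigma^2=\|\boldsymbol Y-\boldsymbol X\tilde{\boldsymbol\beta}\|^2/(n-p)$. With $v_j=\hat\sigma^2(\boldsymbol C_n^{-1})_{jj}$, define

$$t_j=\frac{\sqrt n\,\tilde\beta_j}{\sqrt{v_j}},\qquad p_j=2\{1-\Phi(|t_j|)\},\qquad w_j=\frac{v_j}{|\tilde\beta_j|}, \tag{2.1}$$

where $\Phi$ is the standard normal distribution function. The event that $\boldsymbol C_n$ is singular or $\hat\sigma=0$ has probability tending to zero, and all statistics may be defined arbitrarily on it.

The model enters the proofs only through the following classical fact. It is taken as known in [16]; we include a proof for completeness.

**Lemma 2.1.** *With $\boldsymbol\Sigma=\sigma^2\boldsymbol C^{-1}$,*

$$\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N(\boldsymbol 0,\boldsymbol\Sigma),\qquad v_j\xrightarrow{p}\Sigma_{jj}>0,\quad j=1,\dots,p. \tag{2.2}$$

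*Proof.* Fix $\boldsymbol a\in\mathbb R^p$, and put $u_i=\boldsymbol a^{\mathrm T}\boldsymbol x_i/\sqrt n$ and $c=\boldsymbol a^{\mathrm T}\boldsymbol C\boldsymbol a$. The assumption on $\boldsymbol C_n$ gives $\sum_{i\le rn}u_i^2\xrightarrow{p}rc$ for each $r\in[0,1]$. Hence, for any fixed $K$, the sum of $u_i^2$ over each block $(l-1)n/K<i\le ln/K$, $1\le l\le K$, tends in probability to $c/K$. As $K$ is arbitrary, $\max_{i\le n}|u_i|\xrightarrow{p}0$.

The characteristic function of $\varepsilon_1$ satisfies $\varphi(u)=\exp\{-\sigma^2u^2/2+o(u^2)\}$ as $u\to0$. Therefore the conditional characteristic function of $n^{-1/2}\boldsymbol X^{\mathrm T}\boldsymbol\varepsilon$ given $\boldsymbol X$, evaluated at $\boldsymbol a$, satisfies

$$\prod_{i\le n}\varphi(u_i)\xrightarrow{p}\exp(-\sigma^2c/2).$$

By bounded convergence, $n^{-1/2}\boldsymbol X^{\mathrm T}\boldsymbol\varepsilon\xrightarrow{d}N(\boldsymbol 0,\sigma^2\boldsymbol C)$. Multiplication by $\boldsymbol C_n^{-1}$ gives the first limit. The second follows from the law of large numbers, because

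$$(n-p)\hat\sigma^2=\|\boldsymbol\varepsilon\|^2-n(\tilde{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\boldsymbol C_n(\tilde{\boldsymbol\beta}-\boldsymbol\beta)=\|\boldsymbol\varepsilon\|^2-O_p(1).\qquad\square$$

**Remark 2.1.** If the whole design may change with $n$, the same proof works provided that $\max_{i\le n}\|\boldsymbol x_i\|^2/n\xrightarrow{p}0$ or the errors are Gaussian. Some such condition is then needed: for $p=1$ and $\boldsymbol X=(\sqrt n,0,\dots,0)^{\mathrm T}$, we have $C_n=1$ but $\sqrt n(\tilde\beta-\beta)=\varepsilon_1$. The theorems below hold whenever (2.2) does.

### 2.2 The false discovery rate of the BH selection procedure

Given $U_1,\dots,U_m\in[0,1]$, with ordered values $U_{(1)}\le\cdots\le U_{(m)}$, the BH procedure at level $\alpha\in(0,1)$ is as follows:

- Let $\hat k$ be the largest $k$ with $U_{(k)}\le k\alpha/m$, and let $\hat k=0$ if there is none;
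- Select the set $\mathcal R=\{j:U_j\le\hat k\alpha/m\}$.

For a set $\mathcal N$ of null indices, put $Q=|\mathcal R\cap\mathcal N|/\max(|\mathcal R|,1)$. The FDR is $\mathrm E(Q)$. The next lemma is the known formula [3, 4, 8], with the new proof.

**Lemma 2.2.** *If the $U_j$, $j\in\mathcal N$, are i.i.d. uniform on $[0,1]$ and independent of $(U_j)_{j\notin\mathcal N}$, then $\mathrm E(Q)=\alpha|\mathcal N|/m$ for every $\alpha\in(0,1)$.*

*Proof.* We use induction on $m$. Let $S=\{j:U_j\le\alpha\}$ and $s=|S|$. Since $\mathrm E|S\cap\mathcal N|=\alpha|\mathcal N|$, it suffices to show that

$$\mathrm E(Q\mid S)=|S\cap\mathcal N|/m. \tag{2.3}$$

If $s=0$ or $s=m$, then $\mathcal R=S$ and (2.3) is immediate. This also settles $m=1$.

Let $0<s<m$. The values outside $S$ exceed every critical value, and division by $\alpha$ turns the critical value $k\alpha/m$ into $k(s/m)/s$. So $\mathcal R$ is the BH selection at level $s/m$ from the $s$ values $U_j/\alpha$, $j\in S$. Conditioning on $S$ restricts each coordinate separately, so these values again satisfy the hypothesis, with null set $S\cap\mathcal N$. By induction, $\mathrm E(Q\mid S)=(s/m)|S\cap\mathcal N|/s$, which is (2.3). $\square$

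**Theorem 2.1.** *Assume the conditions of Subsection 2.1, and let $\boldsymbol C$ be diagonal; it is enough that the $\mathcal N\times\mathcal N$ block of $\boldsymbol C^{-1}$ be diagonal. Then the FDR of the BH procedure at level $\alpha\in(0,1)$, applied to the $p$-values in (2.1), converges to $(m_0/p)\alpha\le\alpha$.*

*Proof.* By (2.2), $|t_j|\xrightarrow{p}\infty$ for $j\in\mathcal A$, and $(t_j)_{j\in\mathcal N}$ converges in law to a standard normal vector. Thus $(p_1,\dots,p_p)\xrightarrow{d}\boldsymbol U$, where $U_j=0$ on $\mathcal A$ and the other coordinates are i.i.d. uniform.

The value of $Q$ depends only on which of the inequalities $p_j\le k\alpha/p$, $1\le j,k\le p$, hold. Almost surely, $\boldsymbol U$ gives equality in none of them. Hence $Q$ is a bounded function that is almost surely continuous at $\boldsymbol U$, and the FDR converges to $\mathrm E\{Q(\boldsymbol U)\}$. This equals $m_0\alpha/p$ by Lemma 2.2. $\square$

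**Remark 2.2.** The $p$-values displayed in [16] lack the factor 2 in (2.1), although the critical values in its Subsection 2.1 are two-sided. The factor is necessary. Omitting it amounts to running the procedure at level $2\alpha$, and the limit becomes $2m_0\alpha/p$ for $\alpha<1/2$.

### 2.3 Theoretical properties of the penalized estimator

For $\lambda_n\ge0$, the estimator of [16, (2.4)] is

$$\hat{\boldsymbol\beta}=\operatorname*{argmin}_{\boldsymbol b}\Big\{n\|\tilde{\boldsymbol\beta}-\boldsymbol b\|^2+\lambda_n\sum_{j=1}^pw_j|b_j|\Big\}, \tag{2.4}$$

with the convention that $\hat\beta_j=0$ when $\tilde\beta_j=0$. Let $\hat{\mathcal A}=\{j:\hat\beta_j\ne0\}$. Partition $\boldsymbol C$ according to $(\mathcal A,\mathcal N)$, and put $\boldsymbol C_{11\cdot2}=\boldsymbol C_{11}-\boldsymbol C_{12}\boldsymbol C_{22}^{-1}\boldsymbol C_{21}$. By block inversion, $\boldsymbol C_{11\cdot2}^{-1}$ is the $\mathcal A\times\mathcal A$ block of $\boldsymbol C^{-1}$.

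**Theorem 2.2.** *Assume the conditions of Subsection 2.1, and let $\lambda_n\ge0$, possibly random, satisfy $\lambda_n/\sqrt n\xrightarrow{p}0$. Then*

$$\sqrt n(\hat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}N(\boldsymbol 0,\sigma^2\boldsymbol C_{11\cdot2}^{-1}).$$

*If also $\lambda_n\xrightarrow{p}\infty$, then $\mathrm P(\hat{\mathcal A}=\mathcal A)\to1$.*

*Proof.* The criterion is a sum over coordinates, so $\hat\beta_j$ minimizes $g_j(b)=n(b-\tilde\beta_j)^2+\lambda_nw_j|b|$.

For $j\in\mathcal A$, (2.2) gives $w_j=O_p(1)$. The inequality $g_j(\hat\beta_j)\le g_j(\tilde\beta_j)$ yields

$$n(\hat\beta_j-\tilde\beta_j)^2\le\lambda_nw_j|\hat\beta_j-\tilde\beta_j|,\qquad\text{so}\qquad\sqrt n\,|\hat\beta_j-\tilde\beta_j|\le\frac{\lambda_nw_j}{\sqrt n}\xrightarrow{p}0. \tag{2.5}$$

Thus $\hat{\boldsymbol\beta}_{\mathcal A}$ has the same limit law as $\tilde{\boldsymbol\beta}_{\mathcal A}$, which is the stated one. In particular, $\mathrm P(\mathcal A\subseteq\hat{\mathcal A})\to1$.

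For $j\in\mathcal N$, (2.2) gives $t_j=O_p(1)$. If $\hat\beta_j\ne0$, the inequality $g_j(\hat\beta_j)\le g_j(0)$ yields

$$\lambda_nw_j|\hat\beta_j|\le2n|\tilde\beta_j||\hat\beta_j|,\qquad\text{so}\qquad\lambda_n\le2t_j^2. \tag{2.6}$$

When $\lambda_n\xrightarrow{p}\infty$, this event has probability tending to zero. $\square$

**Remark 2.3.** Theorem 2.2 of [16] assumes $\lambda_n\to\infty$, but the limit law does not require it. The limit law therefore also holds for bounded data-driven choices of $\lambda_n$, such as twice the squared BH critical value at a fixed level. Moreover, (2.5) uses only the fact that $|\cdot|$ is 1-Lipschitz. The limit law thus persists for any global minimizer when $|\cdot|$ in the penalty is replaced by another 1-Lipschitz function, whether or not the resulting problem is convex or explicitly solvable.

## 3 Variable selection in generalized linear models

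Now let $\tilde{\boldsymbol\beta}$ be the maximum likelihood estimator in a generalized linear model with fixed $p$ and $\boldsymbol\beta$. Let $\boldsymbol D=\phi(n^{-1}\boldsymbol X^{\mathrm T}\boldsymbol W\boldsymbol X)^{-1}$, where $\phi$ is the dispersion parameter and $\boldsymbol W$ is the diagonal matrix of working weights. As in [16, Section 3], we work in the regular case

$$\sqrt n\,\boldsymbol D^{-1/2}(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N(\boldsymbol 0,I_p),\qquad\boldsymbol D\xrightarrow{p}\boldsymbol{\mathcal I}^{-1}, \tag{3.1}$$

with $\boldsymbol{\mathcal I}$ positive definite. Define $t_j$, $p_j$, $w_j$ and $\hat{\boldsymbol\beta}$ by (2.1) and (2.4), taking $v_j=D_{jj}$.

**Theorem 3.1.** *Assume (3.1) with $\boldsymbol{\mathcal I}$ diagonal. Then the FDR of the BH procedure at level $\alpha\in(0,1)$, applied to the two-sided $p$-values $p_1,\dots,p_p$, converges to $(m_0/p)\alpha$.*

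**Theorem 3.2.** *Assume (3.1), and let $\lambda_n\ge0$ satisfy $\lambda_n/\sqrt n\xrightarrow{p}0$. Then*

$$\sqrt n(\hat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}N(\boldsymbol 0,\boldsymbol{\mathcal I}_{11\cdot2}^{-1}),\qquad\boldsymbol{\mathcal I}_{11\cdot2}=\boldsymbol{\mathcal I}_{11}-\boldsymbol{\mathcal I}_{12}\boldsymbol{\mathcal I}_{22}^{-1}\boldsymbol{\mathcal I}_{21}.$$

*If also $\lambda_n\xrightarrow{p}\infty$, then $\mathrm P(\hat{\mathcal A}=\mathcal A)\to1$.*

*Proof of Theorems 3.1 and 3.2.* By Slutsky's theorem, (3.1) implies (2.2) with $\boldsymbol\Sigma=\boldsymbol{\mathcal I}^{-1}$. The proofs of Theorems 2.1 and 2.2 use no other property of the model. $\square$

## 4 Conclusion

Once the initial estimator is asymptotically normal and its variances are consistently estimated, the theorems of [16] reduce to the conditional identity (2.3) and the comparisons (2.5) and (2.6). The results concern fixed $p$ and fixed $\boldsymbol\beta$, and we make no claim of uniformity in $\boldsymbol\beta$; see [11, 12] for its failure in the penalized case. The induction uses independent, exactly uniform null $p$-values, which is what the limit in Theorem 2.1 supplies. For conservative or positively dependent $p$-values, the arguments in [2, 4, 15] remain the appropriate tools.

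## References

1 Bauer P, Pötscher B M, Hackl P. Model selection by multiple test procedures. Statistics, 1988, 19: 39–44

2 Benditkis J, Heesen P, Janssen A. The false discovery rate (FDR) of multiple tests in a class room lecture. arXiv:1511.07050, 2015

3 Benjamini Y, Hochberg Y. Controlling the false discovery rate: A practical and powerful approach to multiple testing. J R Stat Soc Ser B Stat Methodol, 1995, 57: 289–300

4 Benjamini Y, Yekutieli D. The control of the false discovery rate in multiple testing under dependency. Ann Statist, 2001, 29: 1165–1188

5 Bühlmann P, van de Geer S. Statistics for High-Dimensional Data: Methods, Theory and Applications. New York: Springer, 2011

6 Ellis J L, Pecanka J, Goeman J J. Gaining power in multiple testing of interval hypotheses via conditionalization. arXiv:1801.00141, 2018

7 Fan J Q, Li R Z. Variable selection via nonconcave penalized likelihood and its oracle properties. J Amer Statist Assoc, 2001, 96: 1348–1360

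8 Finner H, Roters M. On the false discovery rate and expected type I errors. Biom J, 2001, 43: 985–1005

9 Knight K, Fu W J. Asymptotics for lasso-type estimators. Ann Statist, 2000, 28: 1356–1378

10 Madar V, Batista S. A more practical approach for the Benjamini-Hochberg FDR controlling procedure for huge-scale testing problems. arXiv:1501.05225, 2015

11 Pötscher B M, Schneider U. On the distribution of the adaptive LASSO estimator. J Statist Plann Inference, 2009, 139: 2775–2790

12 Pötscher B M, Schneider U. Distributional results for thresholding estimators in high-dimensional Gaussian regression models. Electron J Stat, 2011, 5: 1876–1934

13 Storey J D, Taylor J E, Siegmund D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. J R Stat Soc Ser B Stat Methodol, 2004, 66: 187–205

14 Takács L. Combinatorial Methods in the Theory of Stochastic Processes. New York: Wiley, 1967

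15 Wang R. Elementary proofs of several results on false discovery rate. arXiv:2201.09350, 2022

16 Zhang B X, Cheng G H, Zhang C M, Zheng S R. Variable selection procedures from multiple testing. Sci China Math, 2019, 62: 771–782

17 Zhao Q, Small D S, Su W. Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. arXiv:1703.09787, 2017

18 Zou H. The adaptive LASSO and its oracle properties. J Amer Statist Assoc, 2006, 101: 1418–1429
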